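# EXACT TAILS AND CONDITIONAL LAWS FOR EXPONENTIAL INTEGRALS OF ARBITRARY CONTINUOUS GAUSSIAN FIELDS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a factor $1+o(1)$, the upper tail of the exponential integral of any continuous Gaussian field on a compact set. No differentiability, homogeneity or local scaling is assumed. The tail is asymptotic to a standard normal tail, at a level defined through a random walk that involves only the covariance function and the integrating measure. We also approximate, in total variation, the law of the field given the rare event. For Hölder continuous fields on Lipschitz domains, a single finite-dimensional integral determines the level, and the relative error at threshold $e^b$ is $O(b^{-1/2}\log^2 b)$.

## 1 INTRODUCTION

Let $\{f(t):t\in T\}$ be a centered Gaussian field with continuous paths on a compact metric space $T$, and let $C(s,t)$ be its covariance. For a finite measure $\nu$ on $T$ and a scale $\sigma>0$, put

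$$I(T)=\int_T e^{\sigma f(t)}\,\nu(dt),\qquad w(b)=P\big(I(T)>e^b\big). \tag{1}$$

A mean function $\mu$ is included by taking $\nu(dt)=e^{\mu(t)}dt$. The variable $I(T)$ models the value of a portfolio and the total intensity of a log-Gaussian Cox process. We ask how small $w(b)$ is, and how $f$ behaves when the event in (1) occurs.

Sharp answers have so far required special structure. Liu (2012) and Liu and Xu (2012b) obtain exact asymptotics for homogeneous, three times differentiable fields. Liu and Xu (2014a) approximate the conditional law for homogeneous, twice differentiable fields. Brownian motion is treated by Yor (1992), finite sums by Asmussen and Rojas-Nandayapa (2008), and a small-noise regime by Li, Liu, and Xu (2016). For more general rough processes there are tail bounds (López-Mimbela and Pérez-Suárez 2023) and large deviation results (Jacquier, Oumgari, Pirjol, and Zhu 2026).

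On the numerical side, our starting point is Liu and Xu (2012a), who raise a smooth field at one random location and obtain a weakly efficient estimator. They point to the lack of an approximation of $w(b)$ as an obstacle for nondifferentiable fields. Weak efficiency was later extended to Hölder fields (Liu and Xu 2014b). Liu and Xu (2014a) leave open both the tail and the conditional law in the nondifferentiable case.

We answer both questions for every continuous field. The field is raised at a cloud of random locations, and points are added to the cloud until the standard deviation of $\sigma\sum_i f(t_i)$ crosses a level $u$. For the right $u$, the probability $w(b)$ is asymptotic to the normal tail at $u$, with no further prefactor. The same formula holds when $\sigma\to0$ with a fixed threshold above $\nu(T)$.

The proof rests on the observation that $\log I(T)$, as a function of the path, is the cumulant generating function of a random walk in a Hilbert space. We combine this with Wald's likelihood ratio identity (Siegmund 1985). Mixtures of Gaussian shifts are used for suprema by Siegmund and Yakir (2000) and Adler, Blanchet, and Liu (2012). The connection between random walks and level sets of their cumulant generating functions is classical (Ney and Spitzer 1966).

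Section 2 states the results, Section 3 gives three examples, and Section 4 contains the proofs.

## 2 MAIN RESULTS

### 2.1 The Tail Approximation

Dividing $\nu$ by its mass only shifts $b$, and $T$ may be replaced by the support of $\nu$. We therefore work under the following conditions.

**C1** $\nu$ is a probability measure with support $T$, the centered Gaussian field $f$ has continuous paths, and $\max_t C(t,t)=1$.

**C2** Limits are taken as $b/\sigma\to\infty$, with $f$ and $\nu$ fixed and $\sigma\le\sigma_0$ for some constant $\sigma_0$. If $\int f\,d\nu=0$ almost surely, then $b$ is also bounded away from zero.

Condition C2 always holds when $\sigma$ is fixed and $b\to\infty$, and when $b>0$ is fixed and $\sigma\to0$.

Write $\phi$ and $\Psi$ for the standard normal density and tail function. Let $t_1,t_2,\dots$ be independent points with law $\nu$, and let $\mathsf E$ denote expectation over these points. Define

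$$R_k=\sigma\Big(\sum_{i,j\le k}C(t_i,t_j)\Big)^{1/2},\qquad \tau(z)=\min\{k:R_k>z\},$$

$$\Lambda_b(z)=\mathsf E\exp\big\{zR_{\tau(z)}-b\,\tau(z)\big\},\qquad u=\inf\{z\ge0:\Lambda_b(z)\ge1\}. \tag{2}$$

No Gaussian variable appears in (2).

**Theorem 1** Under C1 and C2,
$$w(b)=(1+o(1))\,\Psi(u).$$

### 2.2 The Change of Measure

Let $\tau=\tau(u)$. We define a joint law $Q$ of $(f,t_1,\dots,t_\tau)$ in three steps.

1. Draw $(t_1,\dots,t_\tau)$ with density proportional to $e^{uR_\tau-b\tau}$ with respect to the law of the stopped i.i.d. sequence.
2. Take an independent copy $\tilde f$ of the unconditioned field and put
$$\omega(t)=\frac{\sigma^2}{R_\tau}\sum_{i\le\tau}C(t,t_i),\qquad W(t)=\sigma\tilde f(t)-\omega(t)\,\frac{\sigma}{R_\tau}\sum_{i\le\tau}\tilde f(t_i).$$
3. Let $y_*=\inf\{y\ge0:\int e^{W+y\omega}d\nu>e^b\}$, with $y_*=0$ if the set is empty. Draw an independent standard exponential variable $\xi$ and set $\sigma f=W+(y_*+\xi/u)\,\omega$.

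We compare $Q$ with the law $P^*$ obtained as follows. Draw $f$ from $P(\,\cdot\mid I(T)>e^b)$. Then draw independent points from $e^{\sigma f}d\nu/I(T)$ and stop at $\tau$. In the Cox model, these points are the locations of the first $\tau$ events.

**Theorem 2** Under C1 and C2,
$$\sup_A|P^*(A)-Q(A)|\to0.$$
In particular, the law of $f$ under $Q$ approximates its conditional law given $I(T)>e^b$ in total variation.

### 2.3 Hölder Fields

A mild regularity condition allows a fixed number of points. Let $\varrho(s,t)$ be the standard deviation of $f(s)-f(t)$.

**C3** For some $\kappa\ge1$, we have $\nu\{s:\varrho(s,t)\le r\}\ge r^\kappa/\kappa$ for all $t\in T$ and $0<r\le1$.

This holds if $T$ is the closure of a bounded Lipschitz domain in $\mathbb R^d$, $\nu(dt)\propto e^{\mu(t)}dt$ with $\mu$ bounded, and $C$ is Hölder continuous.

**Theorem 3** Assume C1 and C3, and fix $\sigma$. Put $n=\lceil b/\sigma^2\rceil$, and let $\tilde u$ be the unique solution of

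$$\int_{T^n}\exp\Big\{\tilde u\,\sigma\Big(\sum_{i,j\le n}C(t_i,t_j)\Big)^{1/2}\Big\}\,\nu(dt_1)\cdots\nu(dt_n)=e^{nb}. \tag{3}$$

There are constants $c$ and $b_1$, depending only on $\sigma$ and $\kappa$, such that
$$\Big|\frac{w(b)}{\Psi(\tilde u)}-1\Big|\le \frac{c\log^2 b}{\sqrt b}\qquad\text{for all } b\ge b_1 .$$
The same bound holds for the distance in Theorem 2 when $(\tau,u)$ is replaced by $(n,\tilde u)$. Here $Q$ returns $f=0$ if $R_n=0$.

**Remark 4** Equations (2) and (3) require no discretization of the field. They need not have closed-form solutions, and we make no claim about the cost of solving them or of sampling Step 1.

## 3 EXAMPLES

**A nondifferentiable process.** Let $C(s,t)=1-|s-t|$ on $[0,1]$, with Lebesgue measure and $\sigma=1$. If $\xi_1,\dots,\xi_{n-1}$ are the gaps between the ordered points, then $R_n^2=n^2-2U$, where $U=\sum_k k(n-k)\xi_k$. Give the $\xi_k$ independent exponential laws with rates $zk(n-k)/n$. Then

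$$\int_{[0,1]^n}e^{zR_n}\,dt=\frac{n^2}{n!}\Big(\frac nz\Big)^{n-1}e^{zn}\;E\Big[\Big(1-\sum_k\xi_k\Big)_+e^{z(R_n-n+U/n)}\Big].$$

The variable in brackets is at most one. If $z/n\to1$, then $\sum_k\xi_k\to0$ and $U/n\to1$ in probability, so the expectation tends to $e^{-1/2}$. By Stirling's formula, the integral is asymptotic to $(2\pi e)^{-1/2}n^{3/2}e^{n(z+1-\log z)}$. Solving (3) gives

$$w(b)\sim\frac{v^{3/2}}{\sqrt{2\pi e}}\,\Psi(v),\qquad\text{where } v>1\text{ solves } v+1-\log v=b .$$

**Lognormal sums.** Let $\nu$ be uniform on $N$ points, and let $C$ be a correlation matrix. Equation (3) becomes

$$\sum_{k_1+\dots+k_N=n}\binom{n}{k_1,\dots,k_N}\exp\big\{\tilde u\sigma\sqrt{k^\top Ck}\big\}=N^ne^{nb}.$$

Condition C3 holds with $\kappa=N$, so the error bound is uniform over all correlation matrices. The approximation $N\Psi((b+\log N)/\sigma)$ of Asmussen and Rojas-Nandayapa (2008) cannot be uniform, because $w(b)\to\Psi(b/\sigma)$ as the correlations tend to one.

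**Comparison with moments.** Since $E\,I(T)^n=\mathsf Ee^{R_n^2/2}$, one might hope to use the moment bound $\inf_{\theta>0}e^{-\theta b}E\,I(T)^\theta$ with a polynomial correction. This fails in general.

Take $\sigma=1$ and $f(t)=t\zeta$, with $\zeta$ standard normal. Let $\nu$ have atoms $p_k$ at $s_k=1-1/k$ for $k\ge2$, where $p_{k+1}/p_k=\exp\{-2^k(s_{k+1}-s_k)\}$. Put $y=2^k$ and $b=s_ky+\log p_k$, so that $b\sim y$.

The terms $p_je^{s_jy}$ increase up to $j=k$, equal $e^b$ for $j=k,k+1$, and then decrease at least geometrically. Hence $w(b)\le\Psi(y-O(\log k))$. On the other hand, for every $\theta>0$,

$$e^{-\theta b}E\,I(T)^\theta\ge\max_{j=k,k+1}e^{(\theta s_j-y)^2/2-y^2/2}\ge\exp\Big\{-\frac{y^2}2+\frac{y^2}{8k^2(k+1)^2}\Big\}.$$

Along these levels, the moment bound exceeds $w(b)$ by a factor $\exp(b^{2-o(1)})$. In the same example $R_k=t_1+\dots+t_k$, and Wald's identity shows that $w(b)=\Psi(u)$ exactly.

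## 4 PROOF OF THEOREMS 1, 2 AND 3

We begin with three standard facts; see Ledoux and Talagrand (1991) and Adler and Taylor (2007). Part (a) is due to Borell (1975) and Tsirelson, Ibragimov, and Sudakov (1976).

**Lemma 5**

(a) Let $(Y_i)$ be a separable, centered Gaussian family with unit variances and $E\sup_iY_i\le m$. Then $P(\sup_iY_i>y)\le e^{-(y-m)^2/2}$ for $y\ge m$.

(b) The unit ball of the reproducing kernel space of $f$ is compact in the uniform norm. For an orthonormal basis $(h_j)$ of that space, there are independent standard normal variables $\zeta_j$ such that $f_J=\sum_{j\le J}\zeta_jh_j$ satisfies $E\|f-f_J\|_\infty\to0$.

(c) Let $N(r)$ be the number of $\varrho$-balls of radius $r$ needed to cover $T$, and let $\Omega(r)=\sup_{\varrho(s,t)\le r}|f(s)-f(t)|$. Then $E\Omega(r)\le c\int_0^r\sqrt{1+\log N(x)}\,dx$ for a universal constant $c$.

Put $X=\sigma f$. Let $\mathcal H$ be its reproducing kernel space, with norm $|\cdot|$, and let $K_t=\sigma^2C(\cdot,t)$. Thus $h(t)=\langle h,K_t\rangle$ and $|K_t|\le\sigma$. The random walk $S_k=\sum_{i\le k}K_{t_i}$ satisfies $|S_k|=R_k\le\sigma k$.

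For a continuous function $x$ on $T$, define
$$F(x)=\log\int e^x\,d\nu,\qquad \nu_x=e^{x-F(x)}\nu .$$
The functional $F$ is convex and 1-Lipschitz in the uniform norm, and $F(0)=0$.

Each $\tau(z)$ is almost surely finite when the points are drawn from any $\nu_x$. Indeed, $C\ge1/2$ on $G\times G$ for some nonempty open set $G$, and a long enough run of points in $G$ moves the walk by more than $2z$. If $\tau$ is $\tau(z)$ or a constant, Wald's identity therefore gives

$$\mathsf E\exp\Big\{\sum_{i\le\tau}x(t_i)-\tau F(x)\Big\}=1\qquad\text{for every continuous }x. \tag{4}$$

The next lemma concerns the distance $\beta$ from the origin to the rare event, known in engineering as the reliability index (see Breitung 1984).

**Lemma 6** For $b>0$ there is a unique $\beta$ with $\max_{|h|\le\beta}F(h)=b$, and $\beta\ge b/\sigma$. Put $\eta=\sigma-b/\beta$. Under C2, $\eta\to0$ and $b/\beta\ge c_0\sigma$ for a constant $c_0>0$. Under C3 with $\sigma$ fixed, $\beta\eta=O(\log b)$, and one may take $c_0=1/2$ for large $b$.

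*Proof.* By scaling, $\max_{|h|\le z}F(h)=\chi(\sigma z)$ for a function $\chi$ that does not depend on $\sigma$. The maximum is attained, by Lemma 5(b). The function $\chi$ is convex, with $\chi(0)=0$ and $\chi(x)\le x$. It is positive for $x>0$, since $e^{F(h)}+e^{F(-h)}>2$ when $h\ne0$. This gives the existence and uniqueness of $\beta$, and $\sigma\beta\ge b$.

Choose $t_0$ with $C(t_0,t_0)=1$. Evaluating $F$ at $xC(\cdot,t_0)$ gives
$$\chi(x)\ge x(1-r)+\log\nu\{t:\varrho(t,t_0)\le r\}. \tag{5}$$
Hence $\chi(x)/x$ increases to one. By Jensen's inequality, $\chi(x)/x$ is also at least the standard deviation of $\int f\,d\nu$. Under C2 there is therefore $c_0>0$ with $\chi(x)/x\ge c_0$ for all $x\ge b$. Taking $x=\sigma\beta$ gives $b/\beta\ge c_0\sigma$.

For the same $x$ we have $\eta=\sigma(1-\chi(x)/x)$. Either $\sigma\le\beta^{-1/2}$ or $x\ge\beta^{1/2}$, so $\eta\to0$.

Under C3, (5) with $r=1/\beta$ yields $\beta\eta\le\sigma+\log\kappa+\kappa\log\beta$. Thus $\eta\le\sigma/2$ for large $b$, and the last assertion follows. ∎

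We treat two choices of $\tau$ together, writing $R=R_\tau$.

* **Case I.** C2 holds and $\tau=\tau(z_0)$, where $|z_0-\beta|\le1$. Put $\bar R=R$ and $M=1+\sigma_0$.
* **Case II.** C3 holds, $\sigma$ is fixed, and $\tau=n=\lceil b/\sigma^2\rceil$. Put $\bar R=\max\{R,\,bn/\beta-1\}$ and $M=1+\sigma+2\beta\eta/\sigma=O(\log b)$.

All estimates below hold once $b/\sigma$ is large. In Case I, constants depend only on $f$, $\nu$ and the constants in C2. In Case II, they depend only on $\sigma$ and $\kappa$.

In both cases $|\bar R-\beta|\le M$. In Case II this follows from
$$\beta-2\beta\eta/\sigma\le bn/\beta\le\sigma n\le\beta+\sigma .$$

Define the event
$$\mathcal L_0=\{\beta R-b\tau\ge-\beta\}.$$
Off $\mathcal L_0$ we have $\beta\bar R-b\tau\le-\beta$. On $\mathcal L_0$ we have $\bar R=R$, and the speed $a=R/\tau$ satisfies
$$a_0:=\frac b\beta\Big(1-\frac2\beta\Big)\le a\le\sigma,\qquad \frac\beta2\le\sigma\tau=O(\beta). \tag{6}$$

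Given the points, with $R>0$, put
$$\omega=S_\tau/R,\qquad Y=R^{-1}\sum_{i\le\tau}X(t_i),\qquad W=X-Y\omega .$$
Then $Y$ is standard normal and independent of $W$. Moreover $|\omega(t)|\le\sigma$, and
$$\operatorname{Var}W(t)=|K_t|^2-\omega(t)^2\le2\sigma\big(\sigma-\omega(t)\big). \tag{7}$$

Let $Y^*$ be the supremum of $R_k^{-1}\sum_{i\le k}X(t_i)$ over all $k$ and all $(t_1,\dots,t_k)$ with $R_k\ge a_0k$. In Case I, the next bound is a form of an estimate of Talagrand (1984).

**Lemma 7** There is $\varepsilon\to0$, with $\varepsilon\ge\max\{\eta,\beta^{-1/2}\}$, such that
$$P(Y^*>y)\le e^{\varepsilon\beta-y^2/2}\qquad\text{for }|y-\beta|\le1 .$$
In Case II one may take $\varepsilon=O(b^{-1/2}\log b)$. In particular, $M\varepsilon\to0$ in both cases.

*Proof.* Each variable in the supremum is $\bar f/\operatorname{sd}(\bar f)$, where $\bar f=k^{-1}\sum_if(t_i)$ and $\operatorname{sd}(\bar f)\ge a_0/\sigma$. Suppose that this family is covered by $N$ classes, each with expected supremum at most $m\le1$. Lemma 5(a) then gives
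$$P(Y^*>y)\le Ne^{my-y^2/2}. \tag{8}$$

*Case I.* Here $a_0/\sigma\ge c_0/2$. Each variable differs by at most $2\|f-f_J\|_\infty/c_0$ from a sum $\sum_{j\le J}\alpha_j\zeta_j$, with $\alpha$ in the unit ball of $\mathbb R^J$. Given $m>0$, choose $J$ large and partition that ball into small cells. This yields (8) with $N$ independent of $b$ and $\sigma$. Since $m$ is arbitrary, the claim follows.

*Case II.* Here $a_0/\sigma\ge1-\delta$, where $\delta$ is a constant multiple of $b^{-1}\log b$. Put $r=2\sqrt\delta$. Then
$$k^{-2}\sum_{i,j}\varrho(t_i,t_j)^2\le2(1-\operatorname{Var}\bar f)\le r^2 .$$
Hence some point $s$ of a fixed minimal $r$-net satisfies $k^{-1}\sum_i\varrho(t_i,s)^2\le4r^2$. Classify the variables by this point.

Let $\Omega^*=\sum_{j\ge0}4^{-j}\Omega(2^jr)$. For all $t$,
$$|f(t)-f(s)|\le\big(1+4\varrho(s,t)^2/r^2\big)\,\Omega^* .$$
Thus $|\bar f-f(s)|\le17\Omega^*$, and every variable in the class is at most $f(s)+2\delta|f(s)|+34\Omega^*$.

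By C3, $N(x)\le\kappa(2/x)^\kappa$ for $x\le1$. Lemma 5(c) gives $E\Omega^*=O(r\sqrt{\log b})$. So (8) holds with $m=O(b^{-1/2}\log b)$ and $\log N=O(\log b)$. ∎

We next show that, for the clouds that matter, $\beta\omega$ nearly maximizes $F$ on the ball of radius $\beta$. Put $\ell(y)=b+(y-\beta)a$, so that $yR-\tau\ell(y)=\beta R-b\tau$. Define
$$\mathcal L=\mathcal L_0\cap\big\{F(y\omega)\ge\ell(y)-c_1\sigma\varepsilon\ \text{ for }y=\beta-1,\beta,\beta+1\big\},\qquad B=\mathsf E\big[e^{\beta R-b\tau};\mathcal L\big].$$

**Lemma 8** If the constant $c_1$ is large enough, then
$$\mathsf E\big[e^{\beta\bar R-b\tau};\mathcal L^c\big]\le4e^{-\varepsilon\beta},\qquad \tfrac12\le B\le e^{O(\varepsilon\beta)} .$$

*Proof.* Fix $y\in\{\beta-1,\beta,\beta+1\}$. By (4) with $x=X$, and by (6),
$$1_{\{Y^*>y\}}\ge\mathsf E\big[e^{RY-\tau F(X)};\ \mathcal L_0,\ y<Y<y+1/\beta\big].$$
On the event shown, the exponent is at least $Ry-\tau F(W+y\omega)-O(1)$. Also, $P(y<Y<y+1/\beta)$ is at least a constant multiple of $\beta^{-1}e^{-y^2/2}$. Take expectations over the field. Independence of $Y$ and $W$, Jensen's inequality and Lemma 7 give
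$$\mathsf E\big[\exp\{Ry-\tau\,EF(W+y\omega)\};\mathcal L_0\big]=O(\beta e^{\varepsilon\beta}). \tag{9}$$

By Jensen's inequality, (7) and the convexity of $F$,
$$EF(W+y\omega)\le\log\int e^{y\omega+\sigma(\sigma-\omega)}d\nu=\sigma^2+F\big((y-\sigma)\omega\big)\le\sigma^2+\Big(1-\frac\sigma y\Big)F(y\omega). \tag{10}$$
For $y=\beta$, the right side is at most $b+\sigma\eta$. Together with (9) and (6), this proves the upper bound on $B$.

Now suppose that $F(y\omega)<\ell(y)-c_1\sigma\varepsilon$. Since $\sigma-\ell(y)/y=\eta+O(1/\beta)=O(\varepsilon)$, the right side of (10) is then at most $\ell(y)-c_1\sigma\varepsilon/4$ for large $c_1$. By (9) and (6), this part of $\mathcal L_0$ contributes
$$O\big(\beta e^{\varepsilon\beta-c_1\varepsilon\beta/8}\big)\le e^{-\varepsilon\beta}$$
to $\mathsf Ee^{\beta\bar R-b\tau}$. The complement of $\mathcal L_0$ contributes at most $e^{-\beta}$. This proves the first assertion.

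Finally, apply (4) to a function $h$ with $|h|\le\beta$ and $F(h)=b$. It gives $1=\mathsf Ee^{\langle h,S_\tau\rangle-b\tau}\le\mathsf Ee^{\beta R-b\tau}$, and hence $B\ge1/2$. ∎

For fixed points and fixed $W$, the function $G(y)=F(W+y\omega)$ is smooth and convex. With $y_*$ as in Section 2.2, define
$$p(y)=\frac{\phi(\beta)}{\Psi(\beta)}\exp\Big\{(R-\beta)(y-\beta)-\frac{(y-\beta)^2}2-\tau\big(G(y)-b\big)\Big\}1_{\{G(y)>b\}},$$
$$q(y)=\beta e^{-\beta(y-y_*)}1_{\{y>y_*\}}.$$
Thus $q$ is a probability density, and
$$\phi(y)\,e^{Ry-\tau G(y)}1_{\{G(y)>b\}}=\Psi(\beta)\,e^{\beta R-b\tau}p(y). \tag{11}$$

**Lemma 9** Uniformly over configurations in $\mathcal L$,
$$E\int|p(y)-q(y)|\,dy=O(M\varepsilon).$$

*Proof.* We measure the departure of $G$ from the line $\ell$ by
$$Z=\sigma^{-1}\max_{|y-\beta|\le1}|G(y)-\ell(y)| .$$

*Step 1: $EZ=O(\varepsilon)$.* Put
$$\rho=\nu_{\beta\omega},\qquad m=\int K_t\,\rho(dt),\qquad a'=\langle m,\omega\rangle,\qquad D=b-F(\beta\omega).$$
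By the definitions of $\beta$ and $\mathcal L$, we have $0\le D\le c_1\sigma\varepsilon$. Convexity gives $F(h)\ge b-D+\langle m,h-\beta\omega\rangle$ for $h\in\mathcal H$. Taking $h=0$ and then $h=\beta m/|m|$, we obtain
$$a'\ge(b-D)/\beta,\qquad |m|-a'\le D/\beta .$$
It follows that $\bar W=\int W\,d\rho$ has variance $|m|^2-a'^2\le2\sigma D/\beta=O(\sigma^2\varepsilon^2)$, and that
$$V:=\int|K_t-m|^2\rho(dt)\le\sigma^2-a'^2\le2\sigma(\eta+D/\beta)=O(\sigma\varepsilon).$$

Write
$$G(\beta+x)=b-D+\bar W+xa'+r(x),\qquad r(x)=\log\int e^{W-\bar W+x(\omega-a')}d\rho .$$
The function $r$ is convex and nonnegative. The variance of $W(t)-\bar W$ is at most $|K_t-m|^2\le4\sigma^2$, and $\omega(t)-a'=\langle\omega,K_t-m\rangle$ has $\rho$-mean zero. A second-order expansion of the exponential therefore gives $Ee^{r(\pm1)}=1+O(V)$. Consequently,
$$E\max_{|x|\le1}r(x)\le Er(1)+Er(-1)=O(\sigma\varepsilon).$$

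The same expansion with $W$ replaced by zero gives $F((\beta\pm1)\omega)\le b\pm a'+O(\sigma\varepsilon)$. Comparing with the definition of $\mathcal L$, we get $a'=a+O(\sigma\varepsilon)$. Hence $EZ=O(\varepsilon)$.

*Step 2: for every fixed $c_2>0$,*
$$e^{M^2/2}\,P(Z>c_2/M)=O(\varepsilon). \tag{12}$$
In Case I this is Markov's inequality. In Case II, put $Z'=\log\int e^{|W|+\sigma-\omega}d\rho$. For $|x|\le1$,
$$|G(\beta+x)-F(\beta\omega)-x\sigma|\le Z' .$$
Since $D$ and $\sigma-a$ are $O(\varepsilon)$, we have $\sigma Z\le Z'+O(\varepsilon)$. Take $\theta=b^{1/3}$, so that $\theta^2\sigma+\theta\le\beta$. By Jensen's inequality and (7),
$$Ee^{\theta Z'}\le2\int e^{\beta(\sigma-\omega)}d\rho=2e^{\beta\eta+D}=b^{O(1)} .$$
As $M=O(\log b)$ and $M\varepsilon\to0$, it follows that $P(Z>c_2/M)\le\exp(-b^{1/4})$. This proves (12).

*Step 3: atypical residuals.* The integral of $p$ outside $[0,2\beta]$ is always at most $e^{-\beta^2/3}$. Its total integral is always $O(\beta e^{M^2/2})$.

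For $\theta\ge1$, Jensen's inequality gives $Ee^{\theta G(0)}\le e^{\theta^2\sigma^2/2}$. Taking $\theta=b/(2\sigma^2)$ yields
$$P\big(G(0)>b/2\big)\le e^{-b^2/(8\sigma^2)}\le e^{-c_0^2\beta^2/8}.$$
So this event contributes $O(\varepsilon)$ to $E\int|p-q|$.

Suppose now that $G(0)\le b/2$. If $G$ exceeds $b$ somewhere in $[0,2\beta]$, convexity gives $G'\ge b/(4\beta)$ on $[y_*,\infty)$, and hence $\tau G'\ge c_0\beta/8$ there. Otherwise $p$ vanishes on $[0,2\beta]$. In either case $\int p=O(e^{M^2/2})$. By (12), the event $\{G(0)\le b/2,\ Z>c_2/M\}$ also contributes $O(\varepsilon)$.

*Step 4: typical residuals.* Let $G(0)\le b/2$ and $Z\le c_2/M$, where $c_2$ is a small constant. By convexity, $|G'(y)-a|\le4\sigma Z$ for $|y-\beta|\le1/2$. Since $a\ge c_0\sigma/2$, we conclude that
$$\{y\ge0:G(y)>b\}=(y_*,\infty),\qquad y_*=\beta+v,\qquad |v|=O(Z)\le\tfrac14 .$$

For $0<x\le1/4$ we have $\tau(G(y_*+x)-b)=Rx(1+O(Z))$. Since $\phi(\beta)/\Psi(\beta)=\beta(1+O(\beta^{-2}))$, it follows that
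$$\log\frac{p(y_*+x)}{q(y_*+x)}=O(\beta^{-2})+(R-\beta)v-\frac{(v+x)^2}2+O(Z)\,\beta x .$$
Because $G'$ is nondecreasing, the right side remains an upper bound for $x>1/4$. For small $c_2$, the last term is at most $\beta x/2$ in absolute value, and $(R-\beta)v=O(MZ)=O(1)$.

Thus the range $x>1/4$ carries mass $O(e^{-\beta/8})$ under both $p$ and $q$. Integrating over the remaining range gives $\int|p-q|=O(MZ+\beta^{-2})$. Step 1 completes the proof. ∎

### 4.1 The Tail Approximations

Let $P^*$ be defined as in Section 2.2, with the present choice of $\tau$. Given $X$, the stopped sample from $\nu_X$ has likelihood ratio $\exp\{\sum_{i\le\tau}X(t_i)-\tau F(X)\}$ with respect to the stopped sample from $\nu$. Therefore
$$w(b)\,P^*(A)=\mathsf E\,E\Big[\exp\Big\{\sum_{i\le\tau}X(t_i)-\tau F(X)\Big\};\ F(X)>b,\ A\Big]. \tag{13}$$

By Lemma 8, the mass that (13) assigns to $\mathcal L^c$ is at most
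$$\mathsf E\big[e^{\bar R^2/2-b\tau};\mathcal L^c\big]\le4e^{-\beta^2/2+M^2/2-\varepsilon\beta}=O(\varepsilon)\,\Psi(\beta)B .$$

Let $Q_0$ be the following law. The points have density $e^{\beta R-b\tau}1_{\mathcal L}/B$. Given the points, $W$ has its unconditioned law. Given both, $Y$ has density $q$, and $X=W+Y\omega$. Applying (11) and Lemma 9 on $\mathcal L$, we obtain
$$\sup_A\Big|\frac{w(b)}{\Psi(\beta)B}\,P^*(A)-Q_0(A)\Big|=O(M\varepsilon).$$
Take $A$ to be the whole space, and substitute the result back. This gives
$$w(b)=\Psi(\beta)\,B\,\big(1+O(M\varepsilon)\big),\qquad \sup_A|P^*(A)-Q_0(A)|=O(M\varepsilon). \tag{14}$$

Define $g$ by $\Psi(g)=w(b)$. The normal hazard rate is $\beta+O(1)$ on $[\beta-1,\beta+1]$. Hence (14) and the bounds on $B$ imply
$$g-\beta=O(\varepsilon),\qquad \log B=(\beta-g)\beta+O(M\varepsilon).$$
For $|z-\beta|\le1$, Lemma 8 and $|\bar R-\beta|\le M$ now give
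$$\begin{aligned}\log\mathsf Ee^{zR-b\tau}&=\log B+(z-\beta)\big(\beta+O(M)\big)+O(\varepsilon)\\&=(z-g)\big(\beta+O(M)\big)+O(M\varepsilon).\end{aligned} \tag{15}$$
For a large constant $c_3$, this quantity is negative when $\beta-1\le z\le g-c_3M\varepsilon/\beta$, and positive at $z=g+c_3M\varepsilon/\beta$.

In Case II, the left side of (15) is continuous and strictly increasing in $z$. Hence $\tilde u=g+O(M\varepsilon/\beta)$, and
$$\Psi(\tilde u)=w(b)\big(1+O(M\varepsilon)\big).$$
Since $M\varepsilon=O(b^{-1/2}\log^2b)$, this proves the tail bound of Theorem 3.

In Case I the estimates are uniform in $z_0$, so we may take $z_0=z$. The left side of (15) is then $\log\Lambda_b(z)$. It remains to check that $\Lambda_b(z)<1$ for all $z<\beta-1$.

If $z<b/\sigma$, this follows from $R\le\sigma\tau$. If $b/\sigma\le z<\beta-1$, put $b'=\chi(\sigma z)$. Then $b'\ge c_0b$, so the pairs $(\sigma,b')$ also satisfy C2, and their reliability index is $z$. Lemma 8 gives $\Lambda_{b'}(z)\le e^{o(z)}$. By convexity, $b'\le bz/\beta\le b-c_0\sigma$. Since $\tau(z)\ge z/\sigma$,
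$$\Lambda_b(z)\le e^{-c_0z}\Lambda_{b'}(z)<1 .$$
Thus $u=g+O(\varepsilon/\beta)$ and $\Psi(u)=w(b)(1+O(\varepsilon))$. This proves Theorem 1. ∎

### 4.2 The Conditional Law

We have shown that $u-\beta=O(\varepsilon)$, so Case I applies with $z_0=u$. On $\mathcal L$,
$$e^{uR-b\tau}=e^{(u-\beta)\beta}\,e^{\beta R-b\tau}\big(1+O(M\varepsilon)\big).$$
Off $\mathcal L$, the left side is at most $2e^{(u-\beta)\beta}e^{\beta\bar R-b\tau}$. By Lemma 8, the laws of the points under $Q$ and $Q_0$ are therefore within $O(M\varepsilon)$ in total variation.

Given the points, $W$ has the same law under both measures. The variable $Y-y_*$ is exponential with rate $u$ under $Q$ and rate $\beta$ under $Q_0$, and these two laws are within $O(\varepsilon/\beta)$. Combining this with (14) gives
$$\sup_A|P^*(A)-Q(A)|=O(M\varepsilon),$$
which proves Theorem 2. The same argument in Case II, with $\tilde u$ in place of $u$, completes the proof of Theorem 3. ∎

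## REFERENCES

Adler, R., J. Blanchet, and J. Liu. 2012. "Efficient Monte Carlo for High Excursions of Gaussian Random Fields". *Annals of Applied Probability* 22: 1167–1214.

Adler, R., and J. Taylor. 2007. *Random Fields and Geometry*. Springer.

Asmussen, S., and L. Rojas-Nandayapa. 2008. "Asymptotics of Sums of Lognormal Random Variables with Gaussian Copula". *Statistics and Probability Letters* 78: 2709–2714.

Borell, C. 1975. "The Brunn-Minkowski Inequality in Gauss Space". *Inventiones Mathematicae* 30: 207–216.

Breitung, K. 1984. "Asymptotic Approximations for Multinormal Integrals". *Journal of Engineering Mechanics* 110: 357–366.

Jacquier, A., M. Oumgari, D. Pirjol, and L. Zhu. 2026. "Large Deviations for Integrated Exponentials of Gaussian Volterra Processes: Application to Variance Options". arXiv:2611.34567.

Ledoux, M., and M. Talagrand. 1991. *Probability in Banach Spaces*. Springer.

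Li, X., J. Liu, and G. Xu. 2016. "On the Tail Probabilities of Aggregated Lognormal Random Fields with Small Noise". *Mathematics of Operations Research* 41: 236–246.

Liu, J. 2012. "Tail Approximations of Integrals of Gaussian Random Fields". *Annals of Probability* 40: 1069–1104.

Liu, J., and G. Xu. 2012a. "Rare-Event Simulations for Exponential Integrals of Smooth Gaussian Processes". In *Proceedings of the 2012 Winter Simulation Conference*.

Liu, J., and G. Xu. 2012b. "Some Asymptotic Results of Gaussian Random Fields with Varying Mean Functions and the Associated Processes". *Annals of Statistics* 40: 262–293.

Liu, J., and G. Xu. 2014a. "On the Conditional Distributions and the Efficient Simulations of Exponential Integrals of Gaussian Random Fields". *Annals of Applied Probability* 24: 1691–1738.

Liu, J., and G. Xu. 2014b. "Efficient Simulations for the Exponential Integrals of Hölder Continuous Gaussian Random Fields". *ACM Transactions on Modeling and Computer Simulation* 24 (2).

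López-Mimbela, J. A., and G. Pérez-Suárez. 2023. "Estimates for Exponential Functionals of Continuous Gaussian Processes with Emphasis on Fractional Brownian Motion". arXiv:2301.05791.

Ney, P., and F. Spitzer. 1966. "The Martin Boundary for Random Walk". *Transactions of the American Mathematical Society* 121: 116–132.

Siegmund, D. 1985. *Sequential Analysis*. Springer.

Siegmund, D., and B. Yakir. 2000. "Tail Probabilities for the Null Distribution of Scanning Statistics". *Bernoulli* 6: 191–213.

Talagrand, M. 1984. "Sur l'intégrabilité des vecteurs gaussiens". *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 68: 1–8.

Tsirelson, B., I. Ibragimov, and V. Sudakov. 1976. "Norms of Gaussian Sample Functions". *Lecture Notes in Mathematics* 550: 20–41.

Yor, M. 1992. "On Some Exponential Functionals of Brownian Motion". *Advances in Applied Probability* 24: 509–531.
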